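# A Lower Bound for Greedy Binary Sparse Recovery from Gaussian Measurements, Attained Asymptotically by Binary Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary least squares (BLS) is a greedy algorithm for recovering a $K$-sparse vector in $\{0,1\}^n$ from $m$ linear measurements. Its published guarantees require order $K^2\log n$ Gaussian measurements. This paper determines how few are needed by any greedy algorithm, meaning one that repeatedly selects the column maximizing an arbitrary function of that column, the measurements and the columns already selected. We consider a Gaussian matrix, a fixed signal and a fixed noise vector $w$, with $n/K\to\infty$ and $(1+\|w\|_2^2)\log n=o(K)$. We first prove a lower bound on the number of wrong selections of every greedy algorithm, and then show that BLS attains it asymptotically. With probability tending to one: (1) if $\sqrt{m/K}$ is at least a fixed distance below $\sqrt{2\log(n/K)}-\sqrt{\log\log(n/K)}$, a greedy algorithm with $O(K)$ selections finds a vanishing fraction of the support; (2) if it is at least a fixed distance above, BLS finds all but a vanishing fraction, and a few rounding steps make the recovery exact; (3) exact recovery with only $K$ selections has the same threshold with $n$ in place of $n/K$, and BLS attains this threshold too. The threshold in (1) and (2) lies strictly below that of $\ell_1$-minimization.

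*Mathematics subject classification:* 94A12, 65F22, 60B20.

*Key words:* Binary sparse signal, Binary least squares, Greedy algorithm, Lower bound, Phase transition.

## 1. Introduction

Many detection problems, among them group testing and active user detection, ask for a vector $x\in\mathbb R^n$ given

$$y=Ax+w, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is known, $w$ is noise, and

$$x_i=1\ \ (i\in\Omega),\qquad x_i=0\ \ (i\notin\Omega),\qquad |\Omega|=K. \tag{1.2}$$

Wen [21] introduced binary least squares (BLS) for this problem. He proved that it recovers $\Omega$ when the noise is small and $A$ satisfies a mutual coherence or restricted isometry condition; see [15, 22] for related results. A Gaussian matrix needs order $K^2\log n$ rows to satisfy these conditions, and [21] closes by asking for a greedy binary algorithm that needs only order $K\log n$.

The experiments in [21] record the fraction of $\Omega$ found when the signal and noise are independent of $A$. In them, BLS outperforms much more expensive pursuit methods, and for large $K$ it also outperforms $\ell_1$-regularized least squares. This raises the question studied here: in the setting of those experiments, how far can the guarantees of [21] be improved, either by analyzing BLS better or by changing its selection rule?

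For a fixed signal, orthogonal matching pursuit (OMP) succeeds with $O(K\log n)$ Gaussian measurements [19], and in fact with $(2+o(1))K\log n$ [10]. In the very sparse limit, the threshold of $\ell_1$-minimization is $(2+o(1))K\log(n/K)$ [9]. This number also suffices for approximate recovery of binary signals by thresholding [3]. It is where approximate message passing has its transition, if $K/n$ is first held fixed and then sent to zero [18].

The known lower bounds for classes of algorithms are of other kinds. An overlap gap obstructs local search below a small constant times $K\log n$ [13]. The low-degree bound of [3] concerns detection, and its constant is less than 2 when $K$ is a power of $n$. The bound of [6] covers first-order methods with a bounded number of iterations and fixed $m/n$. To our knowledge, no sharp bound was known for arbitrary greedy selection rules, even in the leading constant.

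Throughout, the entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and $x$ and $w$ are fixed before $A$ is drawn. The asymptotic statements assume that

$$n/K\to\infty,\qquad (1+\|w\|_2^2)\log n=o(K). \tag{1.3}$$

We write

$$\lambda=\sqrt{m/K},\quad L=\log(n/K),\quad \theta(u)=\sqrt{2\log u}-\sqrt{\log\log u},\quad \psi(a)=a+\sqrt{2\log a}.$$

Since $2\log\theta(u)=\log\log u+O(1)$, we have

$$\psi(\theta(u))=\sqrt{2\log u}+o(1)\ \ (u\to\infty),\qquad \psi'\ge1\ \text{ on }(1,\infty). \tag{1.4}$$

Our contributions are as follows. Here $\varepsilon>0$ is fixed, and the asymptotic statements hold with high probability.

- We prove a lower bound, valid for all $m,n,K$, on the number of wrong selections of every greedy algorithm (Theorem 3.1). The class is given in Definition 2.1. It places no limit on the computation performed with the selected columns.

- If $\lambda\le\theta(n/K)-\varepsilon$, the first $Ke^{\varepsilon\sqrt L}$ selections of any greedy algorithm contain at most $K/\sqrt L$ elements of $\Omega$. If $\lambda\ge\theta(n/K)+\varepsilon$, then $K$ iterations of BLS find $K-o(K)$ elements of $\Omega$, and $\lceil\log K\rceil$ rounding steps then return $x$. The critical number of measurements is therefore
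$$K\big(\theta(n/K)+o(1)\big)^2=2KL-(2\sqrt2+o(1))K\sqrt{L\log L}. \tag{1.5}$$
By comparison, $\ell_1$-minimization needs $2KL-o(K\sqrt L)$ measurements, even without noise and with the constraints $0\le x_i\le1$.

- If $\lambda\le\theta(n)-\varepsilon$, no greedy algorithm selects exactly $\Omega$ in $K$ steps. If $\lambda\ge\theta(n)+\varepsilon$, BLS does. For $\theta(n/K)+\varepsilon\le\lambda\le\theta(n)-\varepsilon$, the number of wrong selections in $K$ iterations of BLS is
$$n\exp\big(-\tfrac12(\psi(\lambda)+o(1))^2\big),$$
and no greedy algorithm makes fewer in $K$ selections, up to the $o(1)$ term.

The lower bounds apply all the more to guarantees that hold for all signals at once, such as those in [21]. The upper bounds are for each fixed signal.

The following heuristic explains the function $\psi$. After normalization, the correlation of a wrong column with $y$ is standard normal, while that of a correct column has mean $\lambda$. The best fraction $t$ of the correct columns exceed roughly $\lambda+\sqrt{2\log(1/t)}$. Subtracting them raises the normalized correlations of the other correct columns by about $\lambda t/2$. The sum is smallest near $t=1/\lambda$, where it is about $\psi(\lambda)$. This is the level at which wrong columns compete.

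Section 2 defines the algorithms. Section 3 proves the lower bound, and Section 4 shows that BLS attains it. Section 5 concludes with some open problems.

**Notation.** $A_i$ is the $i$-th column of $A$, $A_U$ is the submatrix with columns in $U$, and $\mathbf 1_U\in\mathbb R^n$ is the indicator vector of $U$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and logarithms are natural. An index is *correct* if it lies in $\Omega$ and *wrong* otherwise. "With high probability" (w.h.p.) means with probability tending to 1. Inequalities in asymptotic arguments are asserted for large $n$.

## 2. Greedy Algorithms

In this section, we recall BLS and define the class to which the lower bound applies.

### 2.1. Binary least squares

BLS [21] starts from $r^0=y$ and $\Gamma_0=\emptyset$, and its $k$-th iteration sets

$$s_k=\operatorname*{argmax}_{i\notin\Gamma_{k-1}}\Big(A_i^\top r^{k-1}-\tfrac12\|A_i\|^2\Big),\qquad \Gamma_k=\Gamma_{k-1}\cup\{s_k\},\qquad r^k=r^{k-1}-A_{s_k}. \tag{2.1}$$

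We run it for $K$ iterations, so its output is $\mathbf 1_{\Gamma_K}$.

### 2.2. General selection rules

**Definition 2.1.** A *greedy algorithm* is a sequence of real measurable score functions $f_1,f_2,\dots$. Starting from $\Gamma_0=\emptyset$, it makes the selections

$$s_k=\operatorname*{argmax}_{i\notin\Gamma_{k-1}}f_k\big(A_i;\,y,A_{s_1},\dots,A_{s_{k-1}}\big),\qquad \Gamma_k=\Gamma_{k-1}\cup\{s_k\}. \tag{2.2}$$

Each column carries an independent label, uniform on $[0,1]$, and ties go to the larger label. The estimate of $x$ may be any vector supported on the indices selected before the algorithm stops.

The scores may depend on $m,n,K$. They may also depend on an independent random seed, on which we condition. In the proofs, an algorithm that stops early is continued with arbitrary scores until all columns have been selected.

### 2.3. Comparison with existing algorithms

BLS, OMP, binary matching pursuit [22] and orthogonal least squares [7] all have the form (2.2). Selecting a column does not force it into the estimate, so methods that discard indices are included as well.

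Consider, for instance, CoSaMP [17], hard thresholding pursuit [12] or iterative hard thresholding [4], started from zero. A previously unused column can enter an iteration only if it is among the $2K$ unused columns most correlated with the residual. Everything else is computed from $y$ and the selected columns. Thus $J$ iterations are covered by Definition 2.1 with at most $2KJ$ selections.

The Newton-step methods of [16] are not covered, because they invert a matrix built from all columns. Some restriction on the algorithm and on the matrix is necessary for our bound. Lattice reduction needs far fewer measurements in the absence of noise [23], and so do suitably designed matrices [14].

## 3. Necessary Conditions for Support Reconstruction with Greedy Algorithms

In this section, we prove the lower bound for finite sizes and then derive its asymptotic consequences.

### 3.1. A lower bound on the number of wrong selections

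Deleting columns that have not yet been selected does not change a run. We exploit this by a union bound over the first few correct selections, an idea taken from sample compression [11]. We combine it with a truncated change of measure, as in information-spectrum converses [20].

Call a pair (vector, label) in $\mathbb R^m\times[0,1]$ an *item*. For fixed $y$, a greedy algorithm can be run on any finite list of items with distinct labels. At each step it ranks all possible items, first by score and then by label.

Let $B_k$ be the set of all items that rank at least as high as the selected item in one or more of the steps $1,\dots,k$. This set depends only on $y$ and the first $k$ selected items. Given a probability measure $\gamma$ on items, define the *clock* of the $k$-th selected item to be $\gamma(B_k)$. Clocks are nondecreasing along a run.

**Lemma 3.1.** *Suppose that the label has no atoms under $\gamma$. Run a greedy algorithm, with $y$ fixed, on a list consisting of some fixed items and $M$ independent items with law $\gamma$. Then the clocks of the $M$ random items are independent and uniform on $[0,1]$.*

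*Proof.* We use induction on the length of the list, for all algorithms and all $\gamma$ at once. There is nothing to prove if $M=0$.

Let $u_i$ be the $\gamma$-measure of the items that rank at least as high as the $i$-th random item in step 1. No (score, label) pair has positive mass, so $u_1,\dots,u_M$ are independent and uniform on $[0,1]$.

Condition on the position and value of the first selected item, and put $q_1=\gamma(B_1)$. Then $q_1\le\min_iu_i<1$ almost surely. The unselected random items are conditionally independent with law $\gamma'=\gamma(\,\cdot\mid B_1^c)$. In particular, their values $u_i$ are conditionally independent and uniform on $[q_1,1]$.

The rest of the run is a run of a greedy algorithm on a shorter list, and

$$\gamma(B_k)=q_1+(1-q_1)\gamma'(B_k).$$

By the induction hypothesis for $\gamma'$, the clocks of these items are also conditionally independent and uniform on $[q_1,1]$. If the first selected item is random, its clock equals its value $u_i$. Hence the vector of clocks has the same law as $(u_1,\dots,u_M)$. □

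**Theorem 3.1.** *Let $x$ satisfy (1.2), let $w$ be any fixed vector, and let $p$ be an integer with $1\le p<K$. Put*

$$q=\exp\left\{-\frac12\left(\sqrt{\frac m{K-p}}+\sqrt{2\log\frac{e^2K}p}\right)^2-2\right\}. \tag{3.1}$$

*For every greedy algorithm there is a random variable $Z\sim\operatorname{Bin}(n-K,q)$ such that, with probability at least $1-2e^{-p}$, at least $Z$ wrong selections precede the $p$-th correct selection.*

*Proof.* Let $\gamma$ be the law of one column of $A$ together with its label, and let $Z$ be the number of wrong items with clock at most $q$. Conditioning on the correct items fixes $y$ and leaves the wrong items independent with law $\gamma$. By Lemma 3.1, $Z\sim\operatorname{Bin}(n-K,q)$.

Let $E$ be the event that the $p$-th correct selection has clock at most $q$. Outside $E$, all the items counted by $Z$ precede that selection. It therefore suffices to prove that $\mathbb P(E)\le2e^{-p}$.

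For $P\subset\Omega$ with $|P|=p$, run the algorithm with the same $y$ on the columns in $\Omega^c\cup P$ only. Let $E_P$ be the event that every item of $P$ has clock at most $q$ in this run. If $P$ consists of the first $p$ correct selections of the full run, the two runs agree until all of $P$ has been selected. Hence

$$E\subseteq\bigcup_{P\subset\Omega,\ |P|=p}E_P. \tag{3.2}$$

Fix $P$. The event $E_P$ is determined by $y$ and the items in $\Omega^c\cup P$. Let $\mathbb P_0$ be the law under which these variables are independent and have their original marginals. Conditioning on $y$ and the wrong items, and applying Lemma 3.1 again, gives

$$\mathbb P_0(E_P)=q^p. \tag{3.3}$$

We next compare $\mathbb P$ with $\mathbb P_0$. Put

$$t=\frac pK,\qquad X=\sqrt{\frac mK}\,(y-w),\qquad X'=\sqrt{\frac m{K-p}}\,(y-w-A\mathbf 1_P).$$

The likelihood ratio $R=d\mathbb P/d\mathbb P_0$ is the conditional density of $y$ given $A_P$, divided by the marginal density of $y$. Thus

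$$\log R=-\frac m2\log(1-t)+\frac12\big(\|X\|^2-\|X'\|^2\big).$$

Under $\mathbb P$, the coordinates of $X$ and $X'$ form $m$ independent pairs of standard normals with correlation $\sqrt{1-t}$. So $X-X'$ and $X+X'$ are independent, with coordinate variances $2(1\mp\sqrt{1-t})$. It follows that

$$\tfrac12\big(\|X\|^2-\|X'\|^2\big)=\sqrt t\,g^\top g'$$

for independent standard Gaussian vectors $g,g'\in\mathbb R^m$. For $0\le s<1$,

$$\mathbb Ee^{s\,g^\top g'}=(1-s^2)^{-m/2}\le\exp\Big(\frac{ms^2}{2(1-s)}\Big).$$

By the Chernoff bound for sub-gamma variables [5, Section 2.4], this implies $\mathbb P(g^\top g'>\sqrt{2mH}+H)\le e^{-H}$ for all $H>0$.

Put $h=\log(e^2/t)$ and $\mu=\sqrt{m/(K-p)}$, and take $H=ph$. We have $-\log(1-t)\le t/(1-t)$. Also $\sqrt t\,h\le2$, because $\sqrt t\log(e^2/t)$ is increasing on $(0,1]$. Hence, with probability at least $1-e^{-ph}$,

$$\log R\le\frac{mt}{2(1-t)}+\sqrt{2mtph}+\sqrt t\,ph\le p\Big(\frac{\mu^2}2+\mu\sqrt{2h}+2\Big)=p\Big(\log\frac1q-h\Big). \tag{3.4}$$

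Splitting $E_P$ according to whether (3.4) holds, and using (3.3), we obtain

$$\mathbb P(E_P)\le e^{-ph}+q^{-p}e^{-ph}\,\mathbb P_0(E_P)=2e^{-ph}.$$

There are at most $(eK/p)^p=e^{p(h-1)}$ sets $P$ in (3.2), so $\mathbb P(E)\le2e^{-p}$. □

### 3.2. Necessary numbers of measurements

**Corollary 3.1.** *Suppose that $n/K\to\infty$ and $\log n=o(K)$. Let $w$ be any fixed vector, and fix $\varepsilon,\eta>0$. For every greedy algorithm, the following hold w.h.p.*

*(a) If $\lambda\le\theta(n/K)-\varepsilon$, then at most $K/\sqrt L$ of the first $Ke^{\varepsilon\sqrt L}$ selections are correct.*

*(b) If $\lambda\le\theta(n)-\varepsilon$, then $\Gamma_K\ne\Omega$.*

*(c) If $\theta(n/K)\le\lambda\le\theta(n)-\varepsilon$, then $|\Gamma_K\setminus\Omega|\ge n\exp(-\frac12(\psi(\lambda)+\eta)^2)$.*

*Proof.* Let $a\to\infty$ with $\lambda\le a\le\sqrt{2\log n}$, and take $p=\lceil K/(a\log a)\rceil$. Since $\log n=o(K)$, we have $p\to\infty$ and $p\sim K/(a\log a)$. Therefore

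$$\sqrt{\frac m{K-p}}\le a+o(1),\qquad \sqrt{2\log\frac{e^2K}p}=\sqrt{2\log a}+o(1).$$

As $\psi(a)\to\infty$, constant factors can be absorbed in the $o(1)$ term, and (3.1) gives

$$D:=\tfrac12(n-K)q\ \ge\ n\exp\big(-\tfrac12(\psi(a)+o(1))^2\big). \tag{3.5}$$

If $D\to\infty$, then $Z\ge D$ w.h.p. by Chebyshev's inequality. By Theorem 3.1, w.h.p. at least $D$ wrong selections then precede the $p$-th correct one.

For (a), take $a=\theta(n/K)-\varepsilon$. By (1.4), $\psi(a)\le\sqrt{2L}-\varepsilon+o(1)$. Hence $D\ge K\exp((\sqrt2-o(1))\varepsilon\sqrt L)\ge Ke^{\varepsilon\sqrt L}$, while $p\le K/\sqrt L$.

For (b), take $a=\theta(n)-\varepsilon$. Then $\psi(a)\le\sqrt{2\log n}-\varepsilon+o(1)$, so $D\to\infty$.

For (c), take $a=\lambda$. Again $D\to\infty$, and so w.h.p. $|\Gamma_K\setminus\Omega|\ge\min\{D,K-p\}$. The asserted bound is at most $D$ by (3.5). It is also $o(K)$, because $\psi(\lambda)\ge\sqrt{2L}-o(1)$. □

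For fixed $0<\varepsilon<2$, we may also take $a=\sqrt{(2-\varepsilon)L}$ in (3.5). This shows that when $m\le(2-\varepsilon)KL$, a greedy algorithm needs at least $K(n/K)^{\varepsilon/2-o(1)}$ selections to find any fixed positive fraction of $\Omega$.

## 4. Sufficient Conditions for Support Reconstruction with BLS

In this section, we show that BLS matches all three parts of Corollary 3.1, and we compare it with $\ell_1$-minimization.

### 4.1. The number of wrong selections of BLS

We need two lemmas. The first collects properties of Gaussian matrices and is proved in Appendix A.

**Lemma 4.1.** *Suppose that (1.3) holds and $\lambda^2\ge L$, and fix $\eta>0$. There is an absolute constant $\beta\in(0,1/20]$ such that the following hold w.h.p., with deterministic $o(\cdot)$ bounds.*

*(P1) $\|A_U\|\le6$ whenever $|U|\le K$, and $\|A_U^\top A_U-I\|\le1/20$ whenever $|U|\le2\beta K$.*

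*(P2) $\|A_\Omega^\top A_\Omega-I\|\le3/\lambda$. Moreover, $\max_i\big|\|A_i\|^2-1\big|$, $\|A^\top w\|_\infty$ and $\big|\|Ax\|/\sqrt K-1\big|$ are all $o(1/\lambda)$.*

*(P3) If $\lambda\le2\sqrt{\log n}$, then $\|y\|=\sqrt K(1+o(1/\lambda))$, and at least $K\lambda^{-1}\log^2\lambda$ indices $i\in\Omega$ satisfy $\lambda A_i^\top y\ge\psi(\lambda)-2\eta$.*

The second lemma controls a wrong column along a whole run. Comparing such correlations with Brownian motion is an idea of Fletcher and Rangan [10].

**Lemma 4.2.** *Let $v^0,\dots,v^{K-1}$ be fixed vectors in the unit ball with $\|v^k-v^l\|\le12\sqrt{|k-l|/K}$, and let $g$ be a standard Gaussian vector. Then, for $\zeta\ge4$,*

$$\mathbb P\Big(\max_kg^\top v^k\ge\zeta\Big)\le(\zeta^2+1)\,e^{12-\zeta^2/2}.$$

*Proof.* Split the indices into at most $\zeta^2+1$ blocks, on each of which $k/K$ stays in an interval of length $\zeta^{-2}$. The increments of $g^\top v^k$ have variances at most those of $12W(k/K)$, where $W$ is Brownian motion. By the Sudakov–Fernique inequality [1, Theorem 2.2.3], the expected maximum over a block is at most $12\,\mathbb E\max_{[0,\zeta^{-2}]}W\le12/\zeta$.

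All variances are at most 1. By the Borell–TIS inequality [1, Theorem 2.1.1], the maximum over a block therefore reaches $\zeta$ with probability at most $\exp(-\frac12(\zeta-12/\zeta)^2)\le e^{12-\zeta^2/2}$. Summing over the blocks proves the lemma. □

**Theorem 4.1.** *Suppose that (1.3) holds and $\lambda\ge\theta(n/K)+\varepsilon$ for a fixed $\varepsilon>0$. Then, for every fixed $\eta>0$, BLS satisfies w.h.p.*

$$|\Gamma_K\setminus\Omega|\le n\exp\big(-\tfrac12(\psi(\lambda)-\eta)^2\big). \tag{4.1}$$

*In particular, w.h.p. $|\Gamma_K\setminus\Omega|=o(K)$. If $\lambda\ge\theta(n)+\varepsilon$, then w.h.p. $\Gamma_K=\Omega$.*

*Proof.* It suffices to prove (4.1) with $5\eta$ in place of $\eta$, for $\eta\le\varepsilon/20$. By passing to subsequences, we may assume that one of the two alternatives in the following definition holds for all $n$:

$$\zeta=\begin{cases}\psi(\lambda)-4\eta,&\lambda\le2\sqrt{\log n},\\ 0.8\,\lambda,&\lambda>2\sqrt{\log n}.\end{cases}$$

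Put $v^k=r^k/\max\{\|r^k\|,\sqrt K/2\}$. We first show that, on the event of Lemma 4.1,

$$\sqrt m\,A_{s_{k+1}}^\top v^k\ge\zeta\qquad\text{whenever } k<K\text{ and }|\Gamma_k\setminus\Omega|\le K\lambda^{-4}. \tag{4.2}$$

Fix such a $k$, and write $T=\Omega\setminus\Gamma_k$, $F=\Gamma_k\setminus\Omega$ and $b_k=A_{s_{k+1}}^\top r^k$. Then $r^k=A(\mathbf 1_T-\mathbf 1_F)+w$, and $|F|<|T|$ because $k<K$. By (2.1) and (P2),

$$b_k\ \ge\ \max_{i\in T}A_i^\top r^k-o(1/\lambda)\ \ge\ \frac{\mathbf 1_T^\top A^\top A(\mathbf 1_T-\mathbf 1_F)}{|T|}-o(1/\lambda). \tag{4.3}$$

*Case 1: $|T|<\beta K$.* By (P1) and (4.3), $b_k\ge1-\sqrt2/20-o(1)\ge0.9$. Also

$$\|r^k\|\le\sqrt{2.1\beta K}+\|w\|\le\sqrt K/2.$$

So the left side of (4.2) is at least $1.8\lambda\ge\zeta$.

*Case 2: $|T|\ge\beta K$.* We have $\|A_T\|\le2$ and $\|A_F\|\le6$. By (P2) and (4.3),

$$b_k\ge1-\frac3\lambda-12\sqrt{\frac{|F|}{|T|}}-o(1/\lambda)\ge1-\frac4\lambda. \tag{4.4}$$

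Every earlier step $l<k$ also falls under this case. Hence $\|r^{l+1}\|^2=\|r^l\|^2-2b_l+\|A_{s_{l+1}}\|^2\le\|r^l\|^2-1/2$, and

$$\|r^k\|^2\le\|y\|^2-k/2. \tag{4.5}$$

Since $\|y\|=(1+o(1))\sqrt K$, this proves (4.2) when $\lambda>2\sqrt{\log n}$. Suppose now that $\lambda\le2\sqrt{\log n}$, and put $k_0=K\lambda^{-1}\log\lambda$.

If $k\ge k_0$, then (4.5) and (P3) give

$$\max\{\|r^k\|,\sqrt K/2\}\le\sqrt K\Big(1-\frac{\log\lambda}{5\lambda}\Big).$$

By (4.4), the left side of (4.2) is then at least

$$(\lambda-4)\Big(1+\frac{\log\lambda}{5\lambda}\Big)\ge\lambda+\frac{\log\lambda}5-5\ge\psi(\lambda).$$

If $k<k_0$, we show that one of the large initial correlations is still available. The matrix $A_T^\top A_{\Gamma_k\cap\Omega}$ is an off-diagonal block of $A_\Omega^\top A_\Omega-I$, so

$$\|A_T^\top(y-r^k)\|=\|A_T^\top A\mathbf 1_{\Gamma_k}\|\le\frac3\lambda\sqrt{k_0}+12\sqrt{|F|}\le\frac4\lambda\sqrt{k_0}.$$

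Thus at most $16k_0/\eta^2$ indices $i\in T$ have $\lambda|A_i^\top(y-r^k)|>\eta$. Property (P3) supplies at least $k_0\log\lambda$ indices, fewer than $k_0$ of which have been selected. Since $\log\lambda>1+16/\eta^2$, some $i\in T$ satisfies $\lambda A_i^\top r^k\ge\psi(\lambda)-3\eta$. By (4.3), (4.5) and (P3), the left side of (4.2) is at least

$$\big(\psi(\lambda)-3\eta-o(1)\big)\big(1-o(1/\lambda)\big)\ge\zeta.$$

This proves (4.2).

We now count the wrong columns that can reach the level $\zeta$. As in [19], we use a run that is independent of the column in question. For $j\notin\Omega$, let $v^{k,j}$ be defined like $v^k$, but for BLS run with column $j$ deleted. Let $H_j$ be the event that $\|A_U\|\le6$ for all $U$ with $|U|\le K$ and $j\notin U$. The vectors $v^{k,j}$ and the event $H_j$ are jointly independent of $A_j$.

The map $r\mapsto r/\max\{\|r\|,\sqrt K/2\}$ is the projection of $2r/\sqrt K$ onto the unit ball, so it is $(2/\sqrt K)$-Lipschitz. The residuals at steps $k$ and $l$ differ by a sum of $|k-l|$ distinct columns. Hence, on $H_j$, the vectors $v^{k,j}$ satisfy the hypothesis of Lemma 4.2. Let $N$ be the number of $j\notin\Omega$ for which $H_j$ holds and $\max_{k<K}\sqrt m\,A_j^\top v^{k,j}\ge\zeta$. Then

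$$\mathbb EN\le n(\zeta^2+1)e^{12-\zeta^2/2}.$$

If $\lambda>2\sqrt{\log n}$, then $\zeta^2/2\ge1.28\log n$, and $N=0$ w.h.p. Otherwise, Markov's inequality gives $N\le ne^{-(\zeta-\eta)^2/2}$ w.h.p.

Put $u=\psi(\lambda)-5\eta$. By (1.4), $u\ge\sqrt{2L}+\varepsilon/2$, so $u^2/2-L\ge\varepsilon u/4\ge\varepsilon\lambda/4$. In both cases, therefore, w.h.p.

$$N\le ne^{-u^2/2}\le Ke^{-\varepsilon\lambda/4}\le K\lambda^{-4}. \tag{4.6}$$

If $s_{k+1}=j\notin\Omega$, then $v^k=v^{k,j}$. By (4.2), each wrong selection made while $|\Gamma_k\setminus\Omega|\le K\lambda^{-4}$ is thus counted by $N$. If there were more than $K\lambda^{-4}$ wrong selections, the first $\lfloor K\lambda^{-4}\rfloor+1$ of them would all be counted, contradicting (4.6). So every wrong selection is counted, and $|\Gamma_K\setminus\Omega|\le N$.

This proves (4.1) and the bound $o(K)$. Finally, if $\lambda\ge\theta(n)+\varepsilon$, then $u>\sqrt{2\log n}$ by (1.4), and (4.6) gives $N=0$. □

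### 4.2. Exact recovery by rounding

The remaining errors can be removed by a standard device, a binary form of iterative thresholding [4]. Starting from $z^0=\mathbf 1_{\Gamma_K}$, set

$$z_i^{l+1}=\begin{cases}1,&\text{if }z_i^l+A_i^\top(y-Az^l)>1/2,\\0,&\text{otherwise}.\end{cases} \tag{4.7}$$

**Corollary 4.1.** *Suppose that (1.3) holds and $\lambda\ge\theta(n/K)+\varepsilon$ for a fixed $\varepsilon>0$. Then w.h.p. $z^{\lceil\log K\rceil}=x$. BLS followed by these steps can be implemented as a greedy algorithm that w.h.p. makes $(1+o(1))K$ selections.*

*Proof.* Let $d_l=\|z^l-x\|^2$. By Theorem 4.1, w.h.p. $d_0=o(K)$. We have

$$z^l+A^\top(y-Az^l)-x=(A^\top A-I)(x-z^l)+A^\top w.$$

By (P2), $z_i^{l+1}\ne x_i$ requires the $i$-th entry of $(A^\top A-I)(x-z^l)$ to have absolute value at least $1/4$. In particular, $d_l=0$ implies $d_{l+1}=0$.

Suppose that $1\le d_l\le\beta K$, and let $U$ be any set of at most $d_l$ indices with $z_i^{l+1}\ne x_i$. By (P1), $|U|/16\le d_l/400$. So no such set has $d_l$ elements, and taking $U$ to be all these indices gives $d_{l+1}\le d_l/25$. Hence $d_{\lceil\log K\rceil}=0$.

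To carry out (4.7), select new columns in decreasing order of $A_i^\top(y-Az^l)$ until this value is at most $1/2$. This takes at most $d_l+d_{l+1}+1$ selections, and $z^{l+1}$ is then determined by $y$ and the selected columns. The total number of extra selections is $O(d_0+\log K)=o(K)$. □

### 4.3. Comparison with $\ell_1$-minimization

The leading term of the $\ell_1$ threshold is known from [9]. The following version of its lower bound has the precision we need and is proved in Appendix B.

**Proposition 4.1.** *Suppose that (1.3) holds, $w=0$, and $\lambda\le\sqrt{2L}-\varepsilon$ for a fixed $\varepsilon>0$. Then w.h.p. there is $z\in[0,1]^n$, vanishing on $\Omega$, such that $Az=y$ and $\|z\|_1<\|x\|_1$.*

Thus, for $w=0$ and

$$\sqrt{2L}-\sqrt{\log L}+\varepsilon\le\lambda\le\sqrt{2L}-\varepsilon,$$

$\ell_1$-minimization does not return $x$, with or without box constraints. In the same range, BLS finds almost all of $\Omega$, and BLS with rounding returns $x$. This agrees qualitatively with the advantage of BLS for large $K$ observed in [21, Section 4.1]. Our error terms decay slowly, however, so the asymptotic statements make no prediction at the sizes tested there.

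## 5. Conclusion and Future Research Problems

We have proved a lower bound on the number of wrong selections of every greedy algorithm on Gaussian matrices. For a fixed signal and noise vector in the regime (1.3), BLS attains it up to $o(1)$ in $\sqrt{m/K}$, both for almost exact recovery and for exact recovery in $K$ steps. With rounding, it recovers the signal exactly at the threshold (1.5). No selection rule of the form (2.2), however costly, lowers this threshold with $Ke^{o(\sqrt L)}$ selections.

The following problems remain open.

- Our proofs use the Gaussian distribution. It is natural to ask whether the same thresholds hold for the Bernoulli matrices also tested in [21].
- Theorem 4.1 does not cover noise that is chosen after $A$ has been drawn.
- When $K/n$ is fixed, Theorem 3.1 still applies, but we do not know the limiting fraction of the support found by BLS, or whether another greedy rule finds more.

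## Appendix A. Proof of Lemma 4.1

By [8, Theorem II.13], for a fixed set $U$ of size $s$ and any $a>0$, all singular values of $A_U$ lie within $\sqrt{s/m}+a$ of 1, except with probability $2e^{-ma^2/2}$. Take $a=2\sqrt{s\log(en/s)/m}$. A union bound shows that, except with probability $2\sum_{s=1}^n(s/en)^s=O(1/n)$, the singular values of every $A_U$ lie within

$$\rho_{|U|}:=3\sqrt{|U|\log(en/|U|)/m}$$

of 1. Since $\lambda^2\ge L\ge1$, for $s\le bK$ and $b\le1$ we have $\rho_s\le3\sqrt{b(1+\log(e/b))}$. Taking $b=1$, and then $b=2\beta$ with $\beta$ small, gives (P1).

The choice $U=\Omega$, $a=1/(4\lambda)$ gives $\|A_\Omega^\top A_\Omega-I\|\le3/\lambda$, except with probability $2e^{-K/32}$. By (1.3), $\rho_1=o(1/\lambda)$. This bounds the column norms. It also bounds $\|Ax\|$, since $Ax/\sqrt K$ has the law of one column. A Gaussian union bound gives $\|A^\top w\|_\infty\le2\|w\|\sqrt{\log n/m}=o(1/\lambda)$ w.h.p. This proves (P2).

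Now let $\lambda\le2\sqrt{\log n}$. By (1.3), $\|w\|=o(\sqrt K/\lambda)$, which gives the estimate for $\|y\|$. The vectors $A_i-Ax/K$, $i\in\Omega$, are jointly independent of $Ax$. So, in joint distribution,

$$\lambda A_i^\top Ax=\lambda\frac{\|Ax\|^2}K+\frac{\|Ax\|}{\sqrt K}(\xi_i-\bar\xi),\qquad i\in\Omega,$$

where the $\xi_i$ are independent standard normals, independent of $Ax$, and $\bar\xi$ is their average. W.h.p. $\bar\xi=o(1)$. By (P2), every $i$ with $\xi_i\ge\sqrt{2\log\lambda}-\eta$ then satisfies $\lambda A_i^\top y\ge\psi(\lambda)-2\eta$.

For a constant $c_\eta>0$, the Gaussian tail bound gives

$$\mathbb P\big(\xi_i\ge\sqrt{2\log\lambda}-\eta\big)\ge\frac{c_\eta\,e^{\eta\sqrt{2\log\lambda}}}{\lambda\sqrt{\log\lambda}}\ge\frac{2\log^2\lambda}\lambda.$$

Since $K/\lambda\to\infty$, Chebyshev's inequality yields (P3). □

## Appendix B. Proof of Proposition 4.1

We use Vapnik's inequality [2]. For $M$ independent samples with law $P$ and empirical law $P_M$, and a class of sets with growth function $\Pi$,

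$$\mathbb P\big(P(H)-P_M(H)>a\sqrt{P(H)}\ \text{ for some }H\big)\le4\,\Pi(2M)\,e^{-a^2M/4}.$$

Put $\zeta=\sqrt{2L}-\varepsilon/2$. Apply the inequality to the $M=n-K$ wrong columns and the half-spaces $\{v:\sqrt m\,u^\top v\ge\zeta\}$, $\|u\|=1$. These all have the same probability $\pi_0$, and $M\pi_0\ge Ke^{\varepsilon\sqrt L/2}$.

Half-spaces have VC dimension $m+1$, and $m\le2KL$. So Sauer's lemma gives $\log\Pi(2M)=O(KL^2)=o(M\pi_0)$. With $a=\sqrt{\pi_0}/2$, we find that w.h.p. each of these half-spaces contains at least $M\pi_0/2\ge K$ wrong columns.

On this event, the compact convex set

$$\mathcal C=\{Az:\ z\in[0,1]^n,\ z_\Omega=0,\ \|z\|_1\le K\}$$

has support function at least $K\zeta/\sqrt m=\sqrt K\,\zeta/\lambda$ in every unit direction. It therefore contains the ball of that radius about the origin.

On the other hand, w.h.p. $\lambda\|y\|/\sqrt K\le\lambda+o(1)<\zeta$. Hence $cy\in\mathcal C$ for some $c>1$, and dividing the corresponding vector $z$ by $c$ proves the proposition. □
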